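# AN OVERLAP CRITERION FOR THE STABILITY OF NONLINEAR FILTERS UNDER EVERY SENSOR, AND APPLICATION TO PARTICLE FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov signal with a transition density and an invariant law. Let $\gamma$ be the stationary mean of the smallest overlap between the transition probability from the current state and that from any other state. If $\gamma>0$, then for every sensor the filter forgets its initial condition exponentially fast, and model errors of size $\delta$ in total variation cause an error $O(\delta)$, uniformly in time and on average over the observations. If $\gamma=0$, and the kernel is continuous in total variation with a nonatomic reference measure of full support, then stability w.r.t. the model fails for some time-dependent sensor. When $\gamma>0$, we also show that the rejection particle filter attains the Monte Carlo rate, on average and uniformly over times, priors and sensors, if and only if the transition densities are bounded in $L^2$ of some probability measure.

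*Key words and phrases.* Nonlinear filter, model error, stability, Dobrushin coefficient, relative entropy, Grothendieck inequality, particle filter.

## 1. Introduction

A filter that uses an inexact model, or a numerical approximation, commits a small error at every step. Le Gland and Oudjane [15], building on [1, 9], proved that these errors do not accumulate under a mixing assumption. When the signal kernel $Q$ is itself mixing, their stability bounds do not involve the likelihood functions. Neither do their error bounds for the sequential and the preregularized particle filters. This is valuable, because very informative sensors are a main cause of divergence in practice. However, mixing of $Q$ is restrictive: it excludes additive Gaussian noise with any nonconstant drift.

We ask which signals have a filter that is stable w.r.t. the model *whatever the sensor*. If a sensor-free bound must hold for each observation sequence, then mixing cannot be weakened (Proposition 3.5). If the error is averaged over the observations, the answer depends on one number. For a kernel $Q(x,dz)=q(x,z)\lambda(dz)$ with invariant law $\pi$, set
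$$\gamma=\int\Big[\inf_{x'}\int \min\big(q(x,z),q(x',z)\big)\,\lambda(dz)\Big]\pi(dx).$$

If $\gamma>0$, then for every sensor, a filter $\mu'_n$ whose model is wrong by at most $\delta$ in total variation satisfies
$$\mathbb E\|\mu_n-\mu_n'\|\le 4\cdot 2^{-n/L}\|\mu_0-\mu_0'\|+A\delta ,$$
where $\mu_n$ is the optimal filter. The constants $L$ and $A$ are bounded by universal polynomials in $1/\gamma$ (Corollary 4.2).

Suppose instead that $\gamma=0$, that $\lambda$ is nonatomic with full support, and that $Q$ is continuous in total variation. Then there is a single time-dependent sensor, with positive likelihoods, for which model errors tending to zero give $\limsup_n\mathbb E\|\mu_n-\mu'_n\|=2$, the largest possible value (Theorem 5.1). For such signals, $\gamma>0$ is therefore necessary and sufficient. For example, an autoregression with coefficient $a$ and noise uniform on a ball, considered on its invariant ball, has a stable filter for every sensor exactly when $|a|<2/3$.

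Particle methods commit errors that are small only in a weak sense. Assuming $\gamma>0$, we show that such errors propagate linearly, uniformly over sensors and priors, if and only if the transition densities are bounded in $L^2$ of some probability measure. The same condition characterizes the rate $1/\sqrt N$ for the rejection particle filter (Theorem 6.3).

The closest earlier results are the following.

- Chigansky and Liptser [4] proved exponential forgetting when $q$ is bounded and $\int\operatorname{ess\,inf}_z q(x,z)\,\pi(dx)>0$. Their condition implies $\gamma>0$, and the idea of averaging a state-dependent constant against $\pi$ is theirs.
- Boyen and Koller [2] treated finite chains with a positive Dobrushin coefficient and arbitrary sensors. They measure a local error by the increase it causes in the relative entropy from the exact filter.
- McDonald and Yüksel [17] obtained averaged contraction in total variation. For arbitrary sensors, their condition requires a Dobrushin coefficient above $1/2$.

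Ergodicity alone does not ensure forgetting [12], although ergodicity in total variation does so for nondegenerate observations [20]. Sufficient conditions for robustness under a given observation model can be found in [3, 5, 8, 11, 13], and particle filters are studied without mixing in [10, 21, 22]. We know of no earlier necessary and sufficient condition for stability w.r.t. the model under every sensor. Our results do not contain those of [15], which also cover fixed observation sequences, inhomogeneous signals, and mixing created by the sensor.

Section 2 defines the approximate filters under study, and Section 3 collects properties of the overlap. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 deals with particle filters.

## 2. Optimal and approximate filters for an arbitrary sensor

The signal $\{X_n,n\ge0\}$ is a Markov chain on a Polish space $E$, with kernel $Q(x,dz)=q(x,z)\lambda(dz)$, where $\lambda$ is a probability measure. We write $Q\mu$ and $Qf$ for the actions of $Q$ on measures and on functions. The total variation norm is denoted by $\|\cdot\|$, so that two probability measures are at distance at most 2.

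A *sensor* is any sequence of probability densities $g_n(x,\cdot)$ w.r.t. $\sigma$-finite measures $\lambda_n^F$ on Polish spaces $F_n$. Given the signal, the observations $Y_n$ are independent, with densities $g_n(X_n,\cdot)$. Set
$$\Psi_n=g_n(\cdot,y_n),\qquad R_n\mu=\Psi_n\,Q\mu,\qquad R_{n:1}=R_n\cdots R_1 .$$
For any signed measure $\xi$,
$$\int\|R_n\xi\|\,\lambda_n^F(dy_n)=\|Q\xi\|\le\|\xi\|. \tag{1}$$
Let $\bar R_n(\mu)$ be the normalization of $R_n\mu$, or a fixed restarting distribution if $R_n\mu=0$.

For $\alpha\in\mathcal P(E)$, let $\mathbb P_\alpha$ be the law of the model when $X_0\sim\alpha$. Let $\alpha_n=\bar R_n(\alpha_{n-1})$, with $\alpha_0=\alpha$, be the exact filter started from $\alpha$. The sequences $\beta_n$, $\rho_n$, and so on are defined likewise. The true prior is $\mu_0$, and $\mathbb E=\mathbb E_{\mu_0}$.

Under $\mathbb P_\alpha$, the vector $Y_{1:n}$ has density $(R_{n:1}\alpha)(E)$ w.r.t. the product reference measure, which we denote by $dy$. Hence, for any probability measure $\nu_n$ depending measurably on $y_{1:n}$,
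$$\mathbb E_\alpha\|\alpha_n-\nu_n\|=\int\big\|R_{n:1}\alpha-(R_{n:1}\alpha)(E)\,\nu_n\big\|\,dy. \tag{2}$$
The measure inside the norm is linear in $\alpha$. In particular, (2) is convex in $\alpha$.

**DEFINITION 2.1.** A *$\delta$-filter* consists of an initial condition $\nu_0\in\mathcal P(E)$ and, for $n\ge1$, of a probability measure $\nu_n$ and a finite nonnegative measure $j_n=j_n(E)\nu_n$, both measurable functions of $y_{1:n}$, such that for every $y_{1:n-1}$,
$$\int j_n(E)\,\lambda_n^F(dy_n)=1,\qquad \int\|j_n-R_n\nu_{n-1}\|\,\lambda_n^F(dy_n)\le\delta .$$

An exact filter, from any initial condition, is a $0$-filter. Once $y_{1:s}$ is fixed, $\{\nu_{s+n},n\geq 0\}$ is a $\delta$-filter for the shifted sensor. All the estimates below can therefore be applied conditionally on the past.

**REMARK 2.2.** The definition covers two situations.

(i) *Wrong model.* The filter computed with kernels $Q'_n$ and densities $g'_n$ is a $\delta$-filter if, for all $n$,
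$$\sup_x\|Q_n'(x,\cdot)-Q(x,\cdot)\|+\sup_x\int|g_n'(x,y)-g_n(x,y)|\,\lambda^F_n(dy)\le\delta. \tag{3}$$
It suffices to take $j_n=g'_n(\cdot,y_n)\,Q'_n\nu_{n-1}$.

(ii) *Randomized algorithm.* Suppose that the Bayes rule is applied to a random predictor $\nu_{n|n-1}$, computed from the past and from a fresh random seed $U_n$. Suppose also that the mean of $\|\nu_{n|n-1}-Q\nu_{n-1}\|$ over $U_n$ is at most $\delta$, for every value of the past. Regard $(U_n,Y_n)$ as the observation, which does not change the optimal filter. Then $j_n=\Psi_n\nu_{n|n-1}$ defines a $\delta$-filter.

**LEMMA 2.3.** *For any sensor, any $\alpha\in\mathcal P(E)$ and any $\delta$-filter,*
$$\mathbb E_\alpha\|\alpha_n-\nu_n\|\le2\|\alpha-\nu_0\|+2n\delta .$$

PROOF. Set $a_n=R_{n:1}\alpha$, $b_0=\nu_0$ and $b_n=b_{n-1}(E)j_n$. Then $b_n=b_n(E)\nu_n$, $\int b_n(E)\,dy=1$, and
$$a_n-b_n=R_n(a_{n-1}-b_{n-1})+b_{n-1}(E)(R_n\nu_{n-1}-j_n).$$
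By (1) and induction, $\int\|a_n-b_n\|\,dy\le\|\alpha-\nu_0\|+n\delta$. The integrand in (2) is at most $\|a_n-b_n\|+|a_n(E)-b_n(E)|\le 2\|a_n-b_n\|$. □

## 3. Overlap of transition probabilities

**DEFINITION 3.1.** The *overlap function* of $Q$ is
$$d(x)=\inf_{x'\in E}\ \inf_{S}\,\big[Q(x,S^c)+Q(x',S)\big]=1-\tfrac12\sup_{x'\in E}\|Q(x,\cdot)-Q(x',\cdot)\|,$$
where $S$ ranges over Borel sets. Set
$$u_n(x)=\mathbb E_x\prod_{k=0}^{n-1}\big(1-d(X_k)\big),\qquad\theta_n=\sup_xu_n(x),\qquad T=\inf\{n:\theta_n\le\tfrac12\}.$$
If $Q$ has an invariant probability measure $\pi$, set $\gamma=\langle\pi,d\rangle$.

The function $d$ is Borel, since $L^1(\lambda)$ is separable. Its infimum is the Dobrushin ergodic coefficient. Notice that $u_{n+1}=(1-d)\,Qu_n$, and that $\theta_n$ is nonincreasing and submultiplicative.

**LEMMA 3.2.** *If $a$ and $b$ are finite nonnegative measures with $a(E)\le b(E)$, then*
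$$(Qa\wedge Qb)(E)\ge\langle a,d\rangle .$$

PROOF. We may assume $b\neq0$. Let $\bar b=b/b(E)$. For any Borel set $S$,
$$Qa(S^c)+Qb(S)\ge\iint\big[Q(x,S^c)+Q(x',S)\big]\,a(dx)\,\bar b(dx')\ge\langle a,d\rangle .$$
Take the infimum over $S$. □

**LEMMA 3.3.** *If $\pi$ is invariant, then $1/(2\gamma)\le T\le4/\gamma^2$. In particular, $T<\infty$ if and only if $\gamma>0$.*

PROOF. The lower bound follows from $\theta_n\ge\langle\pi,u_n\rangle\ge1-n\gamma$.

Since $0\le u_n\le\theta_n$, we have $Qu_n(x')-Qu_n(x)\le\theta_n(1-d(x))$ for all $x,x'$. Moreover $\sup_{x'}Qu_n(x')\ge\theta_{n+1}$. Hence
$$Qu_n\ge\theta_n\,d-(\theta_n-\theta_{n+1}).$$
By invariance,
$$\langle\pi,u_n\rangle-\langle\pi,u_{n+1}\rangle=\langle\pi,d\,Qu_n\rangle\ge\theta_n\langle\pi,d^2\rangle-\gamma(\theta_n-\theta_{n+1}).$$
Summing over $n$ gives $\gamma^2\sum_n\theta_n\le1+\gamma\le2$. Since $\theta_n>1/2$ for $n<T$, the upper bound follows. □

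**LEMMA 3.4.** *Assume $T<\infty$. Let $m_0,\dots,m_T$ and $e_1,\dots,e_T$ be finite nonnegative measures. Suppose that each measure $l_k=Qm_{k-1}+e_k-m_k$ is nonnegative, with $l_k(E)\ge\langle m_{k-1},d\rangle$. Then*
$$m_T(E)\le\tfrac34\,m_0(E)+\sum_{k=1}^Te_k(E).$$

PROOF. The functions $f_k=1-u_{T-k}$ take values in $[0,1]$. They satisfy $f_0\ge1/2$, $f_T=0$ and $f_{k-1}\le d+Qf_k$. Since $Qm_{k-1}\le m_k+l_k$,
$$\langle m_{k-1},f_{k-1}\rangle\le\langle m_{k-1},d\rangle+\langle Qm_{k-1},f_k\rangle\le\langle m_k,f_k\rangle+2l_k(E).$$
Summing gives $\sum_kl_k(E)\ge m_0(E)/4$. Finally, $m_T(E)=m_0(E)+\sum_ke_k(E)-\sum_kl_k(E)$. □

Recall that $Q$ is *mixing* if $\varepsilon\lambda'\le Q(x,\cdot)\le\lambda'/\varepsilon$ for all $x$, for some $\varepsilon>0$ and some measure $\lambda'$. The next proposition explains why we average over the observations.

**PROPOSITION 3.5.** *If $Q$ is not mixing, then for every $0<\delta\le1$, the supremum of $\|\bar R_1(\mu)-\bar R_1(\mu')\|$ over $\|\mu-\mu'\|\le\delta$ and over bounded positive likelihood functions equals 2.*

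PROOF. There is no constant $c$ such that $Q(x,\cdot)\le c\,Q(x',\cdot)$ for all $x,x'$. Take $\mu$ to be the point mass at $x'$, and obtain $\mu'$ by moving mass $\delta/2$ to $x$. Given $M\ge2$, we can then choose $x$, $x'$ and $S$ so that $p:=Q\mu'(S)>M^2\,Q\mu(S)$. Let $\Psi_1=1$ on $S$ and $\Psi_1=p/M$ elsewhere. The posterior odds of $S$ are at least $M$ under $\bar R_1(\mu')$, and at most $2/M$ under $\bar R_1(\mu)$. Let $M\to\infty$. □

**EXAMPLE 3.6.**

(a) Let $X_n=f(X_{n-1})+W_n$ in $\mathbb R^m$, with $f$ bounded and measurable and $W_n$ standard Gaussian. Then $\inf d>0$, so $T<\infty$. The kernel is not mixing unless $f$ is constant.

(b) Let $X_n=aX_{n-1}+W_n$, with $|a|<1$ and $W_n$ uniform on the unit ball of $\mathbb R^m$. Let $E$ be the closed ball of radius $r=1/(1-|a|)$. The transitions from $x$ and $x'$ overlap if and only if $|a|\,|x-x'|<2$. If $|a|r\ge2$, then $d\equiv0$. If $|a|r<2$, then $d$ is positive near the origin, which lies in the support of $\pi$. Hence
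$$\gamma>0\iff|a|<2/3 .$$
By comparison, the Dobrushin coefficient is positive only for $|a|<1/2$, and $Q$ is mixing only for $a=0$.

(c) For the random walk on $\mathbb R/\mathbb Z$ with steps uniform on $[-r,r]$, we have $\gamma>0$ if and only if $r>1/4$. Some power of $Q$ is mixing for every $r>0$.

(d) For the Gaussian autoregression on $\mathbb R$ with $0<|a|<1$, we have $d\equiv0$.

## 4. Stability of nonlinear filters

In this section, $C$ denotes an absolute constant. The value given by the proof is large, and we have not tried to reduce it.

**THEOREM 4.1.** *Assume $T<\infty$. There exist $L\le CT\log(2T)$ and $A\le CT^2\log(2T)$, depending only on $T$, such that for every sensor, every $\alpha\in\mathcal P(E)$, every $\delta$-filter and every $n\geq0$,*
$$\mathbb E_\alpha\|\alpha_n-\nu_n\|\le4\cdot2^{-n/L}\,\|\alpha-\nu_0\|+A\delta. \tag{4}$$
*If $\delta\le2/A$, the last term can be replaced by $4L\delta$.*

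Lemma 3.3 and Remark 2.2 then give the following result.

**COROLLARY 4.2.** *Suppose that $Q$ has an invariant law with $\gamma>0$. Then for every sensor, the filter computed with any initial condition and any model satisfying (3) obeys (4), with*
$$L\le C\gamma^{-2}\log(2/\gamma),\qquad A\le C\gamma^{-4}\log(2/\gamma).$$

The difficulty is that a small error can remove all the mass around the true state. Relative entropy is then infinite, and the next correction can amplify further errors without bound. We therefore proceed in three steps:

1. A multiple of the approximate filter soon covers most of the optimal filter (Lemma 4.3).
2. Relative entropy then brings the two filters within distance $1/4$ (Lemmas 4.4 and 4.5).
3. Linearity in (2) turns this rough estimate into (4).

For the first step, set $z_k=(R_k\alpha_{k-1})(E)$, which is positive $\mathbb P_\alpha$-a.s. Given a constant $c_0\ge1$, define
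$$c_k=\max\Big(1,\;c_{k-1}\frac{j_k(E)}{z_k}\Big),\qquad\sigma_k=(\alpha_k-c_k\nu_k)^+ . \tag{5}$$
The recursion for $c_k$ is Page's cumulative sum statistic [18], in multiplicative form.

**LEMMA 4.3.** *For any $\delta$-filter, $\mathbb E_\alpha c_k\le c_0+k$, and for any integer $i\ge1$,*
$$\mathbb E_\alpha\,\sigma_{iT}(E)\le(\tfrac34)^i\,\sigma_0(E)+\delta\sum_{k<iT}(c_0+k).$$

PROOF. Given the past, $Y_k$ has density $z_k$. Hence $j_k(E)/z_k$ has conditional mean at most 1, and $\mathbb E_\alpha c_k\le1+\mathbb E_\alpha c_{k-1}$.

Let $\xi=\alpha_{k-1}-c_{k-1}\nu_{k-1}$, so that $\xi^+=\sigma_{k-1}$. Since $c_k\nu_k\ge c_{k-1}j_k/z_k$,
$$z_k\sigma_k\le(R_k\alpha_{k-1}-c_{k-1}j_k)^+\le\Psi_k\,(Q\xi)^++c_{k-1}|R_k\nu_{k-1}-j_k| .$$
Integrate over $y_k$, take expectations, and use the identity $(Q\xi)^+=Q\xi^+-Q\xi^+\wedge Q\xi^-$. The mean measures $m_k=\mathbb E_\alpha\sigma_k$ satisfy
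$$m_k\le Qm_{k-1}-\mathbb E_\alpha[Q\xi^+\wedge Q\xi^-]+e_k,$$
where $e_k$ is nonnegative and $e_k(E)\le\delta(c_0+k-1)$.

Because $c_{k-1}\ge1$, we have $\xi^-(E)\ge\xi^+(E)$. By Lemma 3.2, the subtracted measure has mass at least $\langle m_{k-1},d\rangle$. It remains to apply Lemma 3.4 on each of the $i$ blocks of length $T$. □

Let $D(\cdot|\cdot)$ denote relative entropy. Its use as a Lyapunov function for filters goes back to [2, 6].

**LEMMA 4.4.** *If $D(\alpha|\rho)<\infty$, then for any sensor and any integer $i\ge1$, the exact filters satisfy*
$$\mathbb E_\alpha\|\alpha_{iT}-\rho_{iT}\|\le36\,\big(D(\alpha|\rho)/i\big)^{1/4}.$$

PROOF. We first show that
$$\|\alpha-\rho\|\le18\,\Delta^{1/4},\qquad\text{where }\ \Delta=D(\alpha|\rho)-\mathbb E_\alpha D(\alpha_T|\rho_T). \tag{6}$$
Let $P$ and $P'$ be the laws of $(Y_{1:T},X_T)$ under $\mathbb P_\alpha$ and $\mathbb P_\rho$, and let $P_Y$, $P'_Y$ be the corresponding laws of $Y_{1:T}$. By the chain rule,
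$$\Delta=\big[D(\alpha|\rho)-D(P|P')\big]+D(P_Y|P'_Y),$$
and both terms are nonnegative.

For $t>0$, let $H_0(t)$ and $H_T(t)$ be the total masses of $(\alpha-t\rho)^+$ and $(P-tP')^+$. Since $P$ and $P'$ are the images of $\alpha$ and $\rho$ under the same Markov kernel, $H_T\le H_0$. The Fubini theorem gives the classical representation (see, e.g., [7])
$$D(\alpha|\rho)=\int_0^\infty\big[H_0(t)-(1-t)^+\big]\frac{dt}{t},$$
and likewise for $D(P|P')$. Hence $\int_0^\infty(H_0-H_T)\,dt/t\le\Delta$.

Set $s=\|\alpha-\rho\|/2$. We may assume $s>0$ and $\Delta\le1$. There exists $t\in[1+s/4,\,1+s/2]$ with
$$H_0(t)-H_T(t)\le6\Delta/s .$$
For this $t$, we also have $H_0(t)\ge s-(t-1)\ge s/2$.

Let $\tau$ be the first $k$ such that $t\,(R_{k:1}\rho)(E)<(R_{k:1}\alpha)(E)$. Then $P'_Y(\tau\le T)\le P_Y(\tau\le T)/t$, and the Pinsker inequality yields
$$P_Y(\tau\le T)\le\frac t{t-1}\sqrt{\Delta/2}\le4\sqrt\Delta/s .$$

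Now apply Lemma 4.3 to the $0$-filter $\rho_k$, with $c_0=t$. On $\{\tau>T\}$, the maximum in (5) has had no effect, so
$$(R_{T:1}\alpha)(E)\,\sigma_T=(R_{T:1}\alpha-tR_{T:1}\rho)^+ .$$
Therefore $H_T(t)\le\frac34H_0(t)+P_Y(\tau\le T)$. Combining these estimates,
$$\frac s8\le\frac{H_0(t)}4\le\frac{6\Delta+4\sqrt\Delta}s .$$
Thus $s^2\le80\sqrt\Delta$, which proves (6).

Apply (6) conditionally at the times $lT$, $0\le l<i$. The expectations of the corresponding values of $\Delta$ sum to at most $D(\alpha|\rho)$. By the Jensen inequality, some $l<i$ satisfies
$$\mathbb E_\alpha\|\alpha_{lT}-\rho_{lT}\|\le18\big(D(\alpha|\rho)/i\big)^{1/4}.$$
Lemma 2.3, applied between the times $lT$ and $iT$, completes the proof. □

We now fix the constants:
$$K=16T,\quad M=80(K+1),\quad i=\lceil720^4\log M\rceil,\quad L=K+iT,\quad A=40ML .$$

**LEMMA 4.5.** *If $\delta\le2/A$, then $\mathbb E_\alpha\|\alpha_L-\nu_L\|\le1/4$ for every sensor, every $\alpha$, and every $\delta$-filter, whatever its initial condition.*

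PROOF. Take $c_0=1$ in (5), and set $r=\sigma_K(E)$. Lemma 4.3 gives
$$\mathbb E_\alpha r\le(\tfrac34)^{16}+K^2\delta\le\tfrac1{80}+K^2\delta,\qquad\mathbb P_\alpha(c_K>M/2)\le\tfrac1{40}.$$

Condition on $Y_{1:K}$, and suppose first that $r\le1/2$ and $c_K\le M/2$. Define
$$\beta=\frac{\alpha_K\wedge c_K\nu_K}{1-r},\qquad\rho=\nu_K .$$
Then $\alpha_K=(1-r)\beta+\sigma_K$ and $\beta\le M\rho$. Run the exact filters from $\beta$ and $\rho$ with the shifted sensor. By the convexity of (2), the conditional mean of $\|\alpha_L-\nu_L\|$ is at most
$$2r+\mathbb E_\beta\|\beta_{iT}-\rho_{iT}\|+\mathbb E_\beta\|\rho_{iT}-\nu_L\| .$$
Since $D(\beta|\rho)\le\log M$, the second term is at most $1/20$ by Lemma 4.4. Since $\mathbb P_\beta\le M\,\mathbb P_\rho$, the third term is at most $2MiT\delta$ by Lemma 2.3.

In the remaining cases we use the bound 2, which is at most $4r$ when $r>1/2$. Altogether,
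$$\mathbb E_\alpha\|\alpha_L-\nu_L\|\le4\,\mathbb E_\alpha r+\tfrac2{40}+\tfrac1{20}+2MiT\delta\le\tfrac3{20}+2ML\delta\le\tfrac14. \qquad\square$$

PROOF OF THEOREM 4.1. If $\delta>2/A$, then (4) is trivial. Assume $\delta\le2/A$, and set $\rho=\nu_0$ and $s=\|\alpha-\rho\|/2$. There are probability measures $\eta,\beta,\beta'$ such that
$$\alpha=(1-s)\eta+s\beta,\qquad\rho=(1-s)\eta+s\beta' .$$
We split the error according to $\mathbb P_\alpha=(1-s)\mathbb P_\eta+s\,\mathbb P_\beta$.

Both $\alpha_n$ and $\nu_n$ are $\delta$-filters. Comparing each of them with $\beta_n$, Lemma 4.5 gives
$$s\,\mathbb E_\beta\|\alpha_L-\nu_L\|\le s/2 .$$

Under $\mathbb P_\eta$, we pass from $\alpha_L$ to $\nu_L$ through $\eta_L$ and $\rho_L$. The linear map $\xi\mapsto R_{L:1}\xi-(R_{L:1}\xi)(E)\,\alpha_L$ vanishes at $\xi=\alpha$, so it takes opposite values at $(1-s)\eta$ and $s\beta$. By (2) and Lemma 4.5,
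$$(1-s)\,\mathbb E_\eta\|\eta_L-\alpha_L\|=s\,\mathbb E_\beta\|\beta_L-\alpha_L\|\le s/4 .$$
In the same way, $(1-s)\,\mathbb E_\eta\|\eta_L-\rho_L\|\le s/4$. Finally, by Lemma 2.3,
$$(1-s)\,\mathbb E_\eta\|\rho_L-\nu_L\|\le\mathbb E_\rho\|\rho_L-\nu_L\|\le2L\delta .$$
Adding the four bounds gives
$$\mathbb E_\alpha\|\alpha_L-\nu_L\|\le\tfrac12\|\alpha-\nu_0\|+2L\delta. \tag{7}$$

Write $n=lL+k$ with $0\le k<L$. Use Lemma 2.3 for the first $k$ steps, and then (7), conditionally, on each of the $l$ blocks. The error at time $n$ is at most $2^{1-l}\|\alpha-\nu_0\|+4L\delta$. Since $l>n/L-1$ and $4L\le A$, the theorem follows. □

## 5. Instability in the absence of overlap

The converse requires a diffuse signal.

**ASSUMPTION D.** The measure $\lambda$ is nonatomic and charges every nonempty open set, and $x\mapsto Q(x,\cdot)$ is continuous in total variation.

This holds in Examples 3.6(b)–(d). In this section, $\mu_n'$ denotes the filter computed with the *correct* sensor and with wrong kernels $Q'_n$. These are said to be *$\delta$-close* to $Q$ if $\|Q_n'(x,\cdot)-Q(x,\cdot)\|\le\delta$ for all $n$ and $x$. A sensor is called *finite and positive* if each $F_n$ is finite and each $g_n$ is positive.

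**THEOREM 5.1.** *Suppose that Assumption D holds, that $\pi$ is invariant, and that $\mu_0=\mu_0'=\pi$.*

*(i) If $\gamma=0$, there exist a time-dependent finite positive sensor, and kernels $Q'_n$ with densities w.r.t. $\lambda$, such that*
$$\sup_x\|Q'_n(x,\cdot)-Q(x,\cdot)\|\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\mathbb E\|\mu_n-\mu'_n\|=2 .$$
*This remains true if finitely many of the $Q'_n$ are replaced by $Q$.*

*(ii) If $0<\delta\le1$ and $\gamma\le\delta^2/1600$, there exist a time-homogeneous finite positive sensor, and a single kernel $Q'$ that is $\delta$-close to $Q$, such that $\mathbb E\|\mu_n-\mu'_n\|\ge1$ for some $n$.*

Together with Corollary 4.2, this gives the announced criterion.

**COROLLARY 5.2.** *Under the hypotheses of Theorem 5.1, the following are equivalent.*

*(a) $\gamma>0$.*

*(b) For each sensor, possibly time-dependent, the supremum of $\mathbb E\|\mu_n-\mu_n'\|$ over $n$ and over $\delta$-close kernels tends to zero with $\delta$.*

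*(c) This supremum is at most $A\delta$, with a constant $A$ that does not depend on the sensor.*

The construction combines two small changes in the model. The first makes the filter lose the signal with a small probability at each step. The second places a little mass on decoy states, whose transitions do not overlap those of the true state. Once the signal is lost, the sensor directs the filter from one decoy to the next.

**LEMMA 5.3.** *Suppose that Assumption D holds. Fix $\mu_0$, $n\ge2$, $0<\delta\le1$ and $\kappa>0$, and set $v=\sum_{k=1}^n\mathbb E\,d(X_k)$. There exist a time-homogeneous finite positive sensor, a $\delta$-close kernel $Q'$ with a density w.r.t. $\lambda$, and a Borel set $W$ with $\mathbb P(X_n\in W)\le\kappa$, with the following property. On an event determined by $(X_{1:n},Y_{1:n})$, of probability at least*
$$1-8v/\delta-(1-\delta/16)^{n-1}-\kappa,$$
*we have $\mu'_n(W)\ge1-\kappa$ for every initial condition $\mu_0'$.*

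PROOF. Set $p=\delta/4$ and $G=\{d<p\}$. If $G$ is empty, the stated probability bound is negative and there is nothing to prove. Let $0<\zeta\le p/2$ be a small number, to be chosen at the end.

*Cells and decoys.* Partition $G$ into countably many Borel sets $C_i$, with points $x_i\in C_i$, so that $\|Q(x,\cdot)-Q(x_i,\cdot)\|\le\zeta$ on $C_i$. Keep finitely many cells $C_1,\dots,C_J$, with $J\geq1$, such that $X_{1:n}$ visits the other cells with probability at most $\zeta$.

For each $i\le J$, there is a Borel set $S_i$ for which the condition
$$Q(x_i,S_i^c)+Q(w,S_i)<\min\big(p,\;d(x_i)+\zeta\big) \tag{8}$$
holds at some point $w$. By continuity it holds on an open set, and this set is infinite by Assumption D. The laws of $X_1,\dots,X_n$ are nonatomic. We can therefore choose disjoint open balls $W_1,\dots,W_J$ such that (8) holds on $W_i$, and such that $X_{1:n}$ visits $W=\bigcup_iW_i$ with probability at most $\zeta$.

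Choose also $B_i\subset S_i$ with $Q(x_i,B_i)=p/2$. Then, for $x\in C_i$,
$$p/4\le Q(x,B_i)\le p,\qquad Q(x,S_i^c)\le d(x)+2\zeta. \tag{9}$$

*The wrong kernel.* Let $V(x)=S_i$ for $x\in W_i$, let $V(x)=B_i$ for $x\in C_i\setminus W$ with $i\le J$, and let $V(x)$ be empty otherwise. By (8) and (9), $Q(x,V(x))\le p$. With $\vartheta=\lambda(\cdot\,|W)$, define
$$Q'(x,dz)=(1-p)\,\mathbf 1_{\{z\notin V(x)\}}\,Q(x,dz)+r(x)\,\vartheta(dz),$$
where $r(x)$ makes the total mass equal to 1. Then $p\le r(x)\le2p$, so $Q'$ is $\delta$-close to $Q$.

*The sensor.* Let $F$ consist of a symbol $*$ and of the atoms of the finite partition of $E\setminus W$ generated by the sets $C_i,S_i,B_i$, $i\le J$. A state outside $W$ emits the atom that contains it. A state in $W_i$ emits a symbol chosen uniformly among $*$ and the atoms contained in $C_i$. Call this sensor $g$. It will be made positive below.

*The event.* Let $\Gamma$ be the event on which:

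- for $1\le k\le n$, the state $X_k$ belongs to $C_{i_k}\setminus W$ for some $i_k\le J$;
- for $1\le k<n$, we have $X_{k+1}\in S_{i_k}$;
- for at least one $k$ with $1\le k<n$, we have $X_{k+1}\in B_{i_k}$.

The Markov inequality and (9) give
$$\mathbb P(\Gamma^c)\le\Big(\frac vp+2\zeta\Big)+(v+2n\zeta)+\Big(1-\frac p4\Big)^{n-1}\le\frac{8v}\delta+\Big(1-\frac\delta{16}\Big)^{n-1}+2(n+1)\zeta .$$

*The wrong filter on $\Gamma$.* The observation at time $k$ is the atom $A_k$ containing $X_k$. Its likelihood equals 1 on $A_k$, is at least $1/|F|$ on $W_{i_k}$, and vanishes elsewhere. Hence $\mu'_k$ is carried by $A_k\cup W_{i_k}$, and each normalization constant is at least
$$b=p\,\min_i\vartheta(W_i)/|F|>0 .$$

Suppose that $X_{k+1}\in B_{i_k}$. Then $A_{k+1}\subset B_{i_k}\subset S_{i_k}$, so $Q'(x,A_{k+1})=0$ for every $x\in A_k\cup W_{i_k}$. Hence $\mu'_{k+1}$ is carried by $W_{i_{k+1}}$.

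Next, suppose that $\mu_l'$ is carried by $W_{i_l}$, with $l<n$. Since $A_{l+1}\subset S_{i_l}$, we have $Q'\mu_l'(A_{l+1})=0$. Hence $\mu'_{l+1}$ is carried by $W_{i_{l+1}}$. By induction, $\mu'_n(W)=1$ on $\Gamma$, for every $\mu_0'$.

*Positivity.* Replace $g$ by $(1-t)g+t/|F|$. Given $\Gamma$, the observations are still $A_1,\dots,A_n$ with probability at least $1-nt$. For these observations, the unnormalized wrong filter at time $n$ changes by at most $nt$ in norm. Before the change, it was carried by $W$ and had mass at least $b^n$. Choosing first $\zeta$ and then $t$ small enough proves the lemma. □

PROOF OF THEOREM 5.1. For any Borel set $W$,
$$\mathbb E\|\mu_n-\mu'_n\|\ge2\big[\mathbb E\,\mu_n'(W)-\mathbb P(X_n\in W)\big]. \tag{10}$$
By stationarity, $v=n\gamma$ in Lemma 5.3.

For (ii), take $n=1+\lceil48/\delta\rceil\le50/\delta$. Then $8v/\delta\le1/4$ and $(1-\delta/16)^{n-1}\le e^{-3}$. For small $\kappa$, the right-hand side of (10) exceeds 1.

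For (i), we have $v=0$. Divide time into consecutive blocks of lengths $n_l\ge2$, $l\ge1$, chosen so that $(1-1/(16l))^{n_l-1}\le1/l$. On block $l$, use the sensor and the kernel given by Lemma 5.3 with $\delta=\kappa=1/l$. The signal enters each block with law $\pi$, and the lemma applies whatever the state of the wrong filter at that time. By (10), the error at the end of block $l$ tends to 2. The argument for block $l$ does not depend on the kernels used before it. □

**REMARK 5.4.** Suppose that $Q$ has no invariant law. Then $\theta_n=1$ for all $n$. Indeed, otherwise $T<\infty$ by submultiplicativity, and Theorem 4.1 with an uninformative sensor would make a power of $Q$ a strict contraction on $\mathcal P(E)$. Hence $v$ can be made arbitrarily small by the choice of $\mu_0$. Under Assumption D, the supremum of the error over priors, sensors, times and $\delta$-close kernels is then 2, for every $\delta>0$.

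**REMARK 5.5.** We do not claim necessity for kernels with atoms. Also, $\gamma=0$ does not rule out stability for a particular sensor, or convergence of a particular algorithm.

## 6. Uniform convergence of particle filters

### 6.1. Weak errors and one-step estimates

Write $S^N(\mu)$ for the empirical measure of $N$ independent draws from $\mu$. Define
$$e_N(Q)=\sup_{\mu\in\mathcal P(E)}\mathbb E\,\|QS^N(\mu)-Q\mu\|,\qquad
\chi(Q)=\inf_{\lambda'}\ \sup_{x\in E}\Big\|\frac{dQ(x,\cdot)}{d\lambda'}\Big\|_{L^2(\lambda')},$$
where $\lambda'$ ranges over the probability measures that dominate all the $Q(x,\cdot)$.

In [15, Lemma 3.5], a bounded transition density is used to turn a weak error into an error in total variation. A square integrable density is enough.

**LEMMA 6.1.** *If $\chi(Q)<\infty$, then for any random signed measure $\xi$ with $\|\xi\|\le2$,*
$$\mathbb E\|Q\xi\|\le2\chi(Q)\sup_{|\phi|\le1}\mathbb E|\langle\xi,\phi\rangle| .$$

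PROOF. We use the Grothendieck inequality (see [19]). It provides a constant $K_G<2$ such that, for any finite real matrix $(a_{il})$ and any vectors $u_i,v_l$ in the unit ball of a real Hilbert space,
$$\sum_{i,l}a_{il}\langle u_i,v_l\rangle\le K_G\max_{s_i,t_l=\pm1}\sum_{i,l}a_{il}s_it_l .$$
It follows that any integrable random vector $(Z_1,\dots,Z_J)$ satisfies
$$\mathbb E\Big\|\sum_iZ_iu_i\Big\|\le K_G\max_{s_i=\pm1}\mathbb E\Big|\sum_is_iZ_i\Big|. \tag{11}$$
Indeed, if there are finitely many outcomes $l$, take $a_{il}=\mathbb P(l)Z_i(l)$ and let $v_l$ be the direction of $\sum_iZ_i(l)u_i$. The general case follows by approximation in $L^1$.

Choose $\lambda'$ for which the densities $k(x,\cdot)$ have $L^2(\lambda')$ norms at most $\chi'=2\chi(Q)/K_G$. By separability, partition $E$ into countably many Borel sets $C_i$, on each of which $k(x,\cdot)$ stays within $\zeta$ of some $k(x_i,\cdot)$ in $L^2(\lambda')$. Then
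$$\|Q\xi\|\le\Big\|\sum_{i\le J}\xi(C_i)\,k(x_i,\cdot)\Big\|_{L^2(\lambda')}+2\zeta+\chi'\sum_{i>J}|\xi|(C_i).$$
Apply (11) with $Z_i=\xi(C_i)$, and let $J\to\infty$ and then $\zeta\to0$. □

The converse rests on a change of density. It is a case of Maurey's factorization theorem [16], and we include a proof.

**LEMMA 6.2.** *If $e_N(Q)=O(1/\sqrt N)$, then $\chi(Q)<\infty$.*

PROOF. Let $\mu$ have finite support, and let $s_\mu(z)$ be the standard deviation of $q(\cdot,z)$ under $\mu$. The central limit theorem and the Fatou lemma give
$$\sqrt{2/\pi}\int s_\mu\,d\lambda\le\liminf_N\sqrt N\,e_N(Q),$$
where $\pi$ is here the usual constant. Let $\mathcal H$ be the set of the functions $\big(\int q(x,\cdot)^2\mu(dx)\big)^{1/2}$, for finitely supported $\mu$. Each is at most $s_\mu+\int q(x,\cdot)\mu(dx)$. Hence $B=\sup_{f\in\mathcal H}\int f\,d\lambda$ is finite.

The set $\mathcal H$ is stable under $(f,f')\mapsto\big((1-t)f^2+tf'^2\big)^{1/2}$ for $0\le t\le1$, and
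$$\Big(\frac{f^2+f'^2}2\Big)^{1/2}-\frac{f+f'}2\ge\frac{(f-f')^2}{8(f+f')} .$$
By the Cauchy–Schwarz inequality, a maximizing sequence is therefore Cauchy in $L^1(\lambda)$. Its limit $f$ satisfies $\int f\,d\lambda=B$ and, for all $x$ and $0<t\le1$,
$$\int\frac{\big((1-t)f^2+t\,q(x,\cdot)^2\big)^{1/2}-f}t\,d\lambda\le0 .$$
By concavity, the integrand increases as $t\downarrow0$. Monotone convergence shows that $q(x,\cdot)=0$ a.e. on $\{f=0\}$, and that $\int q(x,\cdot)^2/f\,d\lambda\le B$. The choice $\lambda'=f\lambda/B$ gives $\chi(Q)\le B$. □

### 6.2. Rejection particle filter

Consider a recursive algorithm producing random probability measures $\mu'_n$. Set $\nu_0=\mu_0$ and $\nu_n=\bar R_n(\mu'_{n-1})$. Each $\mu'_n$ is computed from $y_{1:n}$, the earlier seeds, and a fresh seed. We say that the algorithm has *weak local error* $\delta$ if
$$\sup_{|\phi|\le1}\mathbb E\,|\langle\mu'_n-\nu_n,\phi\rangle|\le\delta\qquad\text{for all }n\geq0,$$
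where the expectation is over the fresh seed, and the bound holds for all values of the observations and of the earlier seeds. In [15], the earlier seeds are also averaged out. The global error is measured by
$$\operatorname{err}_n=\sup_{|\phi|\le1}\mathbb E\,\big|\langle\mu_n-\mu'_n,\ \phi(Y_{1:n},\cdot)\rangle\big| .$$

The *rejection particle filter* (see [14]) is defined by $\mu_0'=S^N(\mu_0)$ and $\mu'_n=S^N(\bar R_n(\mu'_{n-1}))$. It has weak local error $1/\sqrt N$. Let $\mathcal E_N$ be the supremum of its global error over times, priors and sensors.

**THEOREM 6.3.** *Assume $T<\infty$, and let $A$ be as in Theorem 4.1. Then*
$$\tfrac18\,e_N(Q)\le\mathcal E_N\le A\,e_N(Q)+1/\sqrt N. \tag{12}$$
*Moreover, the following are equivalent.*

*(a) $\chi(Q)<\infty$.*

*(b) There is a constant $A'$ such that every algorithm with weak local error $\delta$ satisfies $\operatorname{err}_n\le A'\delta$, for all times, priors and sensors.*

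*(c) $\mathcal E_N=O(1/\sqrt N)$.*

*In (b), one can take $A'=1+2A\chi(Q)$.*

PROOF. The sequence $\nu_n$ is of the type described in Remark 2.2(ii), with predictor $Q\mu'_{n-1}$, and
$$\operatorname{err}_n\le\mathbb E\|\mu_n-\nu_n\|+\delta .$$
For the rejection filter, $\nu_n$ is an $e_N(Q)$-filter, so Theorem 4.1 gives the upper bound in (12). Under (a), Lemma 6.1 shows that $\nu_n$ is a $2\chi(Q)\delta$-filter for any algorithm with weak local error $\delta$. This proves (b), and (b) implies (c).

For the lower bound, fix $\mu_0$ and a finite Borel partition $(B_i)$ of $E$. Set $p_i=Q\mu_0(B_i)$ and $p_i'=Q\mu_0'(B_i)$. If $p_i=0$, then $p_i'=0$ a.s. Use the sensor
$$g_1(z,i)=\tfrac12\mathbf 1_{B_i}(z)+\tfrac12p_i$$
and the test function $\phi(i,\cdot)=\mathbf 1_{B_i}$. Then $\mathbb P(Y_1=i)=p_i$, and on $\{Y_1=i\}$,
$$|\mu_1(B_i)-\nu_1(B_i)|=\frac{(1+p_i)\,|p_i-p_i'|}{2(p_i+p_i')}\ge\frac{(p_i-p_i')^+}{4p_i}.$$
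Given $Y_1$ and $\mu_0'$, the mean of $\mu_1'$ is $\nu_1$. By the Jensen inequality,
$$\mathcal E_N\ge\tfrac14\sum_i\mathbb E(p_i-p_i')^+=\tfrac18\sum_i\mathbb E|p_i-p_i'| .$$
Refining the partition and optimizing over $\mu_0$ gives the lower bound in (12). Finally, (c) implies (a) by this bound and Lemma 6.2. □

### 6.3. Sequential and preregularized particle filters

We return to the two algorithms of [15] whose error bounds do not depend on the sensor.

The *sequential particle filter* draws particles $\xi^1,\xi^2,\dots$ from $Q\mu'_{n-1}$ until $\delta^2\sum_i\Psi_n(\xi^i)\ge\sup\Psi_n$, and weights them by $\Psi_n$. Suppose that every likelihood function $g_n(\cdot,y)$ is bounded and positive. Then the algorithm stops a.s., and by [15, Lemma 5.4] it has weak local error $2\delta\sqrt{1+\delta^2}$.

The *preregularized particle filter*, on $E=\mathbb R^m$, applies the Bayes rule to the predictor $K_h*S^N(Q\mu^{N,h}_{n-1})$, starting from $\mu_0$. Here $K_h=h^{-m}K(\cdot/h)$, where $K$ is a symmetric probability density with
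$$\int|z|^2K\,dz<\infty,\qquad\int(1+|z|^{m+1})K^2\,dz<\infty .$$
Suppose that the Lebesgue densities of the $Q(x,\cdot)$ are bounded in the Sobolev space $W^{2,1}$ and have uniformly bounded moments of order $m+1$. Then [15, Proposition 6.3] gives, for $0<h\le1$,
$$\sup_\mu\mathbb E\|K_h*S^N(Q\mu)-Q\mu\|\le c\,\big(h^2+(Nh^m)^{-1/2}\big),$$
where $c$ depends only on $Q$ and $K$.

Theorems 6.3 and 4.1 now apply directly.

**COROLLARY 6.4.** *Assume $T<\infty$.*

*(i) If $\chi(Q)<\infty$, then for every sensor with bounded positive likelihood functions, the sequential particle filter satisfies*
$$\sup_n\operatorname{err}_n\le2\big(1+2A\chi(Q)\big)\,\delta\sqrt{1+\delta^2}.$$

*(ii) Under the above smoothness and moment conditions, for every sensor, the preregularized particle filter satisfies*
$$\sup_n\mathbb E\|\mu_n-\mu_n^{N,h}\|\le Ac\,\big(h^2+(Nh^m)^{-1/2}\big).$$

Both parts apply to the nonmixing signal of Example 3.6(a), for which $\chi(Q)^2\le\exp(\sup|f|^2)$. The constants in these error bounds do not depend on the sensor, although the running times of the algorithms do.
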